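# A Short Proof of the Asymptotic Formulas for the Stochastic Measure of Informativeness by Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepskiy found small-noise formulas for estimates of the mean and variance of the ratio of the lengths of a subcontour and a contour whose vertices carry Gaussian noise. We derive both formulas from the law of cosines, with no Taylor series and no covariances of individual segments. We assume that all sides have nonzero length and that the noise coordinates are centred and uncorrelated, with variance $\sigma^2$ and third absolute moments $O(\sigma^3)$. If $\Delta$ is the shortest side of the two polygons and $\sigma\le\Delta$, the remainder is $O(\sigma^3/\Delta^3)$, uniformly in the polygons. The same formulas hold for the true mean and variance.

**Keywords:** Polygonal representation, Stochastic monotone measure, Contour length, Noise.

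## 1 Introduction

Let a contour in an image be given by a cyclically ordered set of points $X$, and let a subset $A$ be kept as its polygonal representation. The share of the length that $A$ retains is one of the measures of informativeness of Bronevich and Lepskiy [1]. Noise in the points makes this share a random variable $\mathrm M(A)$. To compare representations one then needs its mean and variance.

Additive stochastic measures were studied in [5]. The measure by length is harder, because segments with a common vertex have dependent lengths. The main result of Lepskiy [6, Theorems 1 and 2] gives the terms of order $\sigma^2$ in the standard estimates of the mean and variance of $\mathrm M(A)$. The derivation outlined there expands the mean and variance of the length of a Gaussian segment by Taylor's formula. It then expands the covariance of two adjacent segments and sums over pairs of segments. This is the only derivation known to us. (The chapter [7] is on the same subject, but we have not seen its text.)

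In this paper a single exact identity for one side replaces all these expansions. It gives the bias of the side, and it shows that the change in length of a whole polygon is close to a linear form in the noise. Each covariance is then one scalar product. The identity holds for noise of any size, so large deviations and the singularity of length at zero need no separate treatment.

The coefficients we obtain are Lepskiy's, and the tools are classical. Linearization is the usual method of propagation of errors, and our linear form is the well-known first variation of the length of a polygon. The bias of noisy lengths was studied by Keefer, Smith and Gregoire [3]. Ranacher et al. [8] proved that it is nonnegative, and they also expand the squared distance, which is our starting point. For the true moments we use an exact identity for a ratio, of a kind found in Koop [4] and in [2, Appendix B.1]. Our contribution is the short argument, with its uniform remainder. No result of these papers is assumed.

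## 2 Geometrical Measure of Informativeness by Length

Let $X=\{x_1,\dots,x_n\}$ be a closed plane polygon. A subset $B\subseteq X$ with the induced cyclic order is again a closed polygon; if $|B|=2$, its segment is traversed twice. Put
$$L(B)=\sum l,\qquad H(B)=\sum l^{-1},$$
where $l$ runs over the lengths of the sides of $B$.

Fix $A\subseteq X$ with $|A|\ge2$. (For smaller sets the measure is identically zero.) Let $\Delta$ be the least length of a side of $A$ or $X$. We assume $\Delta>0$, as is necessary for $H$ and the angles below to be defined. The measure of informativeness of $A$ is $\mu=L(A)/L(X)$. It lies in $[0,1]$ by the triangle inequality.

For $x\in B$ let $e_B^+(x)$ and $e_B^-(x)$ be the unit vectors from $x$ towards the next and the previous vertex of $B$. Regarding them as complex numbers, define angles $\alpha(x),\gamma(x)$ for $x\in A$ and $\beta(x)$ for $x\in X$ by
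$$e_A^-=e^{i\alpha}e_A^+,\qquad e_X^-=e^{i\beta}e_X^+,\qquad e_A^+=e^{i\gamma}e_X^+ .$$
These are the angles of [6], with the orientation made explicit. For simple counterclockwise polygons, $\alpha$ and $\beta$ are the inner angles of $A$ and $X$, and $\gamma$ is the oriented angle between the outgoing sides.

Put $g_B(x)=e_B^+(x)+e_B^-(x)$ for $x\in B$ and $g_B(x)=0$ for $x\in X\setminus B$. We regard $g_B$ as a vector in $R^{2n}$.

**Lemma 1.** *We have*
$$|g_A|^2=4\sum_{x\in A}\cos^2\tfrac{\alpha(x)}2,\qquad |g_X|^2=4\sum_{x\in X}\cos^2\tfrac{\beta(x)}2,\qquad \langle g_A,g_X\rangle=4G(A),$$
*where*
$$G(A)=\sum_{x\in A}\cos\tfrac{\alpha(x)}2\cos\tfrac{\beta(x)}2\cos\left(\gamma(x)+\tfrac{\alpha(x)-\beta(x)}2\right).$$

*Proof.* Since $1+e^{i\theta}=2\cos\frac\theta2\,e^{i\theta/2}$, at the vertices of the respective polygons
$$g_A=2\cos\tfrac\alpha2\,e^{i(\gamma+\alpha/2)}e_X^+,\qquad g_X=2\cos\tfrac\beta2\,e^{i\beta/2}e_X^+ .$$
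Take scalar products and sum over the vertices. ∎

## 3 Stochastic Measure of Informativeness and Its Estimates

Let each vertex $x$ be moved to $x+\mathbf n_x$. We make the following assumption.

**(N)** The $2n$ coordinates of $\mathbf n=(\mathbf n_x)_{x\in X}$ are uncorrelated, with mean $0$ and variance $\sigma^2$, and $\mathbf E|\mathbf n_x|^3\le\kappa\sigma^3$ for all $x$.

The independent Gaussian noise of [6] satisfies (N) with $\kappa=4$. The further supposition in [6] that the side lengths of $X$ are independent will not be needed.

Let $\Lambda_B$ be the length of $B$ after the displacement. The stochastic measure is $\mathrm M(A)=\Lambda_A/\Lambda_X\in[0,1]$, with the value $0$ if $\Lambda_X=0$. Put $S(B)=\mathbf E[\Lambda_B]$ and $K(B,B')=\mathbf{Cov}[\Lambda_B,\Lambda_{B'}]$. The estimates of the mean and variance studied in [6, formulas (4), (5)] are
$$\tilde{\mathbf E}[\mathrm M(A)]=\frac{S(A)}{S(X)}+\frac{S(A)}{S^3(X)}K(X,X)-\frac{K(A,X)}{S^2(X)},\tag{1}$$
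$$\tilde\sigma^2[\mathrm M(A)]=\frac{K(A,A)}{S^2(X)}+\frac{S^2(A)}{S^4(X)}K(X,X)-\frac{2S(A)}{S^3(X)}K(A,X).\tag{2}$$

## 4 Asymptotics of the Stochastic Measure by Contour Length

Let $\varepsilon=\sigma/\Delta\le1$. Constants in $O(\cdot)$ depend only on $\kappa$. The theorems below are unchanged when the contour and the noise are scaled together, so in Proposition 1 and in the proofs we take $L(X)=1$.

### 4.1 Numerical Characteristics of the Random Length

Put $D_B=\Lambda_B-L(B)$. For a side from $x$ to $y$ write $l=|y-x|$ and $v=\mathbf n_y-\mathbf n_x$. All errors will be bounded by one random variable $Z\ge0$, defined by
$$Z^3=\sum l\,(|v|/l)^3,$$
where the sum is over the sides of $A$ and the sides of $X$. We have $\mathbf E|v|^3\le8\kappa\sigma^3$, and the weights $l$ of each polygon have sum at most $1$. These facts and Hölder's inequality give, for $B\in\{A,X\}$,
$$\mathbf E[Z^3]\le16\kappa\varepsilon^3,\qquad \sum_{\text{sides of }B}l\,(|v|/l)^p\le Z^p\quad(p=1,2,3).\tag{3}$$

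**Proposition 1.** *Assume* (N) *and $L(X)=1$. For $B,B'\in\{A,X\}$ we have $|D_B|\le Z$ and*
$$0\le\mathbf E[D_B]=\sigma^2H(B)+O(\varepsilon^3),\qquad \mathbf E[D_BD_{B'}]=\sigma^2\langle g_B,g_{B'}\rangle+O(\varepsilon^3).$$
*Both expectations are $O(\varepsilon^2)$.*

*Proof.* For one side let $d=|y-x+v|-l$ be the change in length, and let $t=\langle y-x,v\rangle/l$ be the component of $v$ along the side. Then $|d|,|t|\le|v|$. The law of cosines $(l+d)^2=l^2+2lt+|v|^2$ says that
$$d-t=\frac{|v|^2-d^2}{2l}.\tag{4}$$
Hence $0\le d-t\le|v|^2/(2l)$, and therefore $|d^2-t^2|\le|v|^3/l$. So replacing $d^2$ by $t^2$ in (4) causes an error of at most $|v|^3/(2l^2)$. By (N) we have $\mathbf E[t]=0$, $\mathbf E[t^2]=2\sigma^2$ and $\mathbf E|v|^2=4\sigma^2$. Thus
$$\mathbf E[d]\ge0,\qquad \left|\mathbf E[d]-\frac{\sigma^2}{l}\right|\le\frac{\mathbf E|v|^3}{2l^2}.$$
Summing over the sides and using (3) proves the first formula.

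Let $T_B$ be the sum of $t$ over the sides of $B$. Collecting the two terms that contain each $\mathbf n_x$ gives
$$T_B=-\langle g_B,\mathbf n\rangle,\tag{5}$$
so $\mathbf E[T_BT_{B'}]=\sigma^2\langle g_B,g_{B'}\rangle$ by (N). By (3), the bounds for one side sum to $|D_B|,|T_B|\le Z$ and $|D_B-T_B|\le Z^2/2$. Hence $|D_BD_{B'}-T_BT_{B'}|\le Z^3$, which proves the second formula.

Finally, $\sigma^2H(B)=\sum l\,(\sigma/l)^2\le\varepsilon^2$ and $\mathbf E|D_BD_{B'}|\le\mathbf E[Z^2]=O(\varepsilon^2)$. ∎

### 4.2 Numerical Characteristics of the Measure

The following statement contains Theorems 1 and 2 of [6].

**Theorem 1.** *Assume* (N) *and $0<\sigma\le\Delta$. Then*
$$\tilde{\mathbf E}[\mathrm M(A)]=\frac{L(A)}{L(X)}+\frac{C_1(A)}{L^2(X)}\sigma^2+O\!\left(\frac{\sigma^3}{\Delta^3}\right),\tag{6}$$
$$\tilde\sigma^2[\mathrm M(A)]=\frac{4C_2(A)}{L^2(X)}\sigma^2+O\!\left(\frac{\sigma^3}{\Delta^3}\right),\tag{7}$$
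*where the implied constants depend only on $\kappa$, and*
$$C_1(A)=L(X)H(A)-L(A)H(X)+4\mu\sum_{x\in X}\cos^2\tfrac{\beta(x)}2-4G(A),$$
$$C_2(A)=\sum_{x\in A}\cos^2\tfrac{\alpha(x)}2+\mu^2\sum_{x\in X}\cos^2\tfrac{\beta(x)}2-2\mu G(A).$$

*Proof.* Put $U=D_A-\mu D_X$. By Proposition 1,
$$S(A)=\mu+O(\varepsilon^2),\qquad 1\le S(X)=1+O(\varepsilon^2),$$
$$K(B,B')=\mathbf E[D_BD_{B'}]+O(\varepsilon^4)=O(\varepsilon^2).$$
The first term of (1) equals $\mu+\mathbf E[U]/S(X)=\mu+\mathbf E[U]+O(\varepsilon^4)$. In every other term of (1) and (2), replacing $S(A)$ and $S(X)$ by $\mu$ and $1$ causes an error $O(\varepsilon^4)$. Therefore
$$\tilde{\mathbf E}[\mathrm M(A)]=\mu+\mathbf E[U-UD_X]+O(\varepsilon^4),\qquad \tilde\sigma^2[\mathrm M(A)]=\mathbf E[U^2]+O(\varepsilon^4).\tag{8}$$
Proposition 1 also gives
$$\mathbf E[U-UD_X]=\sigma^2\big(H(A)-\mu H(X)-\langle g_A-\mu g_X,g_X\rangle\big)+O(\varepsilon^3),$$
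$$\mathbf E[U^2]=\sigma^2|g_A-\mu g_X|^2+O(\varepsilon^3).$$
By Lemma 1 the two coefficients of $\sigma^2$ are $C_1(A)$ and $4C_2(A)$. ∎

*Remark.* In [6] the remainders are written as $o(\sigma^2/\Delta^2(A))$, where $\Delta(A)$ is a minimum of quantities that are not specified there. For fixed polygons and $\sigma\to0$, formulas (6) and (7) give these remainders for any positive value of $\Delta(A)$. Our bounds are also uniform in the shape and the number of vertices. For such uniformity $\Delta$ must take account of the sides of $X$. Indeed, if a side of $X$ shrinks to zero while $A$ and $\sigma$ stay fixed, then $C_1(A)\to-\infty$, but the left side of (6) stays bounded.

In [6] the estimates are related to the true moments by a lemma on bounded random variables, whose hypotheses are assumed to hold approximately for Gaussian noise. The next theorem removes the need for that assumption.

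**Theorem 2.** *Under the assumptions of Theorem 1, formulas* (6) *and* (7) *also hold for the true mean $\mathbf E[\mathrm M(A)]$ and the true variance $\sigma^2[\mathrm M(A)]$.*

*Proof.* Put $Y=\mathrm M(A)-\mu$. The equality $\mathrm M(A)\Lambda_X=\Lambda_A$ can be written as $Y=U-YD_X$. Since $|Y|\le1$, $|U|\le2Z$ and $|D_X|\le Z$, it gives $|Y|\le3Z$. It follows that
$$|Y-(U-UD_X)|=|Y|D_X^2\le3Z^3,\qquad |Y^2-U^2|=|YD_X|\,|Y+U|\le15Z^3 .$$
By (3), $\mathbf E[Y]=\mathbf E[U-UD_X]+O(\varepsilon^3)$, which is $O(\varepsilon^2)$ by Proposition 1. Hence $\sigma^2[Y]=\mathbf E[U^2]+O(\varepsilon^3)$. By (8), the true moments differ from their estimates by $O(\varepsilon^3)$. ∎

The proof of Theorem 1 also explains the stability criterion of [6], which is to minimize $C_2(A)$ over subsets of a given size. Since
$$C_2(A)=\tfrac14|g_A-\mu g_X|^2,$$
the criterion selects the representation whose bisector vectors $g_A$ are closest to those of $X$ scaled by $\mu$.

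*Example 1.* As in [6], let $X$ be a regular hexagon with unit sides. Place its centre at the origin, so that $g_X(x)=-x$. Substituting $\mathbf n_x=x$ in the algebraic identity (5) gives $\langle g_A,g_X\rangle=L(A)$. Hence
$$C_2(A)=\sum_{x\in A}\cos^2\tfrac{\alpha(x)}2-\frac{L^2(A)}{24}.$$
For $\{x_1,x_3,x_5\}$, $\{x_1,x_2,x_4\}$ and $\{x_1,x_2,x_3\}$ the values are $9/8$, $5/4$ and $(23+8\sqrt3)/24\approx1.54$. The last corrects the value $1.66$ printed in [6]. The conclusion there, that the equilateral triangle is the most stable, is unaffected.

## 5 Summary and Conclusions

Both of Lepskiy's formulas follow from identity (4) and the scalar products of two vectors of bisectors. For polygons with nonzero sides, noise satisfying (N) and $\sigma\le\Delta$, this argument gives the uniform remainder $O(\sigma^3/\Delta^3)$. It applies to the true mean and variance as well as to their estimates.
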